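\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\no{\noindent}
\def\F{\mathbb{F}}
\def\K{\mathcal{K}}
\def\E{\mathcal{E}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\centering{\large\bf Sharp Normal Approximation for the Youden Index and the Optimal Cutoff Point under Density Ratio Models}\par}

\bigskip
\hrule
{\small
\begin{quotation}
\no
The Youden index $J$ measures how well a biomarker separates diseased from healthy individuals at its best cutoff point $c$. Under a density ratio model, Yuan, Li and Wu proved that the maximum empirical likelihood estimators of $J$ and $c$ are asymptotically normal when the two distributions, the basis dimension $p$ and the ratio of the sample sizes $n_0,n_1$ are fixed. We strengthen this to a finite-sample result. Both studentized estimators are within Kolmogorov distance $Cp/(\sqrt N J)$ of the normal law, where $N=n_0n_1/(n_0+n_1)$. The bound allows weak biomarkers, unbalanced samples, a lower limit of detection (LLOD) and, for $J$, growing panels of biomarkers. We prove matching lower bounds. For a monotone scalar basis without a LLOD the factor $1/J$ disappears, whereas a LLOD slows the best possible rate for estimating $c$ from $N^{-1/2}$ to $(NJ^2)^{-1/2}$. Finally, we show that the empirical likelihood ratio confidence set for $c$ has coverage error at most $Cp/\sqrt N$, however small $J$ is.
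\end{quotation}}
\hrule

\section{INTRODUCTION}

A diagnostic test based on a continuous biomarker declares a subject diseased when the measurement exceeds a cutoff point. The receiver operating characteristic curve records the resulting trade-off between sensitivity and specificity, and the index of Youden (1950) summarizes its best point. If $F_0$ and $F_1$ are the distribution functions in the healthy and diseased populations, the index $J$ and the optimal cutoff point $c$ satisfy
\[
J=\max_x\{F_0(x)-F_1(x)\}=F_0(c)-F_1(c).
\]

Parametric estimators of $(J,c)$ rely on a correct distribution family (Fluss et al., 2005), and nonparametric estimators of $c$ converge more slowly than $n^{-1/2}$ (Hsieh and Turnbull, 1996). Between the two lies the density ratio model (DRM) of Anderson (1979) and Qin and Zhang (1997),
\begin{equation}\label{drm}
dF_1(x)=\exp\{\alpha+\beta^Tq(x)\}\,dF_0(x),
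\end{equation}
in which $q$ is a known $p$-dimensional basis and $F_0$ is unrestricted. Building on Cai and Chen (2018), Yuan, Li and Wu (2021, Theorem 1), hereafter YLW, proved that the maximum empirical likelihood estimators (MELEs) of $J$ and $c$ are $\sqrt n$-asymptotically normal, with or without a lower limit of detection (LLOD).

Several related results have followed. Yuan, Li and Wu (2022) developed empirical likelihood (EL) ratio inference with estimating equations under the DRM, and Zhang and Chen (2023) studied distribution and quantile estimation from very unequal samples. Liu et al.\ (2026) obtained the joint normal limit of sensitivity and specificity at the estimated cutoff point. Chang et al.\ (2026) treated an imperfect reference standard under a Box--Cox DRM.

As far as we know, the theory for $(J,c)$ under the DRM consists of limit theorems at fixed distributions. It does not say how large the samples must be, or what happens when the biomarker is weak. YLW reported inaccurate coverage of their Wald interval for $c$ in the presence of a LLOD. They left two problems open: an EL ratio interval for $c$, and the extension to several biomarkers.

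General Berry--Esseen bounds are available for smooth functions of means (Pinelis and Molzon, 2016), for M-estimators (Shao and Zhang, 2022) and for logistic regression coefficients (Das and Das, 2020). For smooth functionals of estimators in growing dimension, the role of $p^2/n$ is also known (Portnoy, 1988; Lin et al., 2024). Our problem has three further difficulties. The MELE of $J$ is not a differentiable function of the fitted parameter. Both targets have curvature that diverges as $J\to0$. In the same limit the two constraints defining the EL coincide, an irregularity that led Cai et al.\ (2017) to work with a dual likelihood.

We make four contributions. Let $N=n_0n_1/(n_0+n_1)$. First, we bound the error of the normal approximation for both studentized MELEs by $Cp/(\sqrt NJ)$, without logarithmic factors. The bound for $J$ also covers the optimal combination of a growing number of biomarkers. Second, we show that the order in $N$ and $J$ is attained by both estimators, and the order in $p$ by the estimator of $J$. Third, for a monotone scalar basis without a LLOD we remove the factor $1/J$, and we prove that a LLOD makes $c$ harder to estimate by that factor for every estimator. Fourth, we prove Wilks' theorem for $c$ with an error bound that does not involve $J$.

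Section 2 states these results. Section 3 checks their conditions in examples, and Section 4 discusses what remains open. The conditions and proofs are collected in the Appendix.

\section{MAIN RESULTS}

\subsection{Point Estimation of $J$ and $c$ under the DRM}

We observe independent random samples $\{x_{kj}:j\le n_k\}$ from $F_k$, $k=0,1$, with empirical distributions $\F_k$. Let $x_1,\ldots,x_n$ be the pooled sample, $\lambda=n_1/n$, $F=(1-\lambda)F_0+\lambda F_1$ and $\F=(1-\lambda)\F_0+\lambda\F_1$. We write $\mu[h]=\int h\,d\mu$, and $h\mu$ for the measure with density $h$ relative to $\mu$. True parameter values carry the subscript $0$.

Without a LLOD, put $r=-\infty$ and $U=(1,q^T)^T$. With a LLOD $r$, merge all values below $r$ into one point and put
\[
U(x)=\big(I(x<r),\ I(x\ge r),\ q(x)^TI(x\ge r)\big)^T.
\]
In both cases the recorded data satisfy $F_1=e^{\eta_0}F_0$ with $\eta_0=\vt_0^TU$. The dimension $d$ of $U$ is $p+1$ or $p+2$, and $\mathbf e^TU\equiv1$ for a vector $\mathbf e$ with $\|\mathbf e\|\le\sqrt2$. Define
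\[
a_0(t)=(1-\lambda+\lambda e^t)^{-1},\qquad a_1(t)=e^ta_0(t),\qquad \phi=a_1-a_0,
\]
so that $\phi'=a_0a_1$ and $F_k=a_k(\eta_0)F$.

The EL gives $x_i$ the mass $\pi_ia_k\{\vt^TU(x_i)\}$ in population $k$. Its logarithm is
\begin{equation}\label{el}
\sum_i\log\pi_i+\ell_n(\vt),\qquad
\ell_n(\vt)=\sum_{j}\vt^TU(x_{1j})+\sum_i\log a_0\{\vt^TU(x_i)\},
\end{equation}
subject to $\pi_i\ge0$, $\sum_i\pi_i=1$ and $\sum_i\pi_i\phi\{\vt^TU(x_i)\}=0$. We have
\begin{equation}\label{score}
N^{-1}\nabla\ell_n(\vt)=(\F_1-\F_0)[U]-\F[\phi(\vt^TU)U].
\end{equation}
Let $\hat\vt$ maximize $\ell_n$ and put $\hat\eta=\hat\vt^TU$. Multiplying \eqref{score} by $\mathbf e^T$ gives $\F[\phi(\hat\eta)]=0$. Hence $\pi_i=1/n$ is feasible at $\hat\vt$, and the MELEs are $\hat F_k=a_k(\hat\eta)\F$, as in YLW.

For a diagnostic rule $g$ with values in $\{0,1\}$, put $H[g]=(F_1-F_0)[g]=F[\phi(\eta_0)g]$ and $\hat H[g]=\F[\phi(\hat\eta)g]$. We consider two settings.
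\begin{itemize}
\item[(S)] \emph{A single biomarker.} Here $g_0=I(x>c_0)$ and $\hat g=I(x>\hat c)$. Following YLW, $\hat c$ maximizes $\hat F_0-\hat F_1$ among the zeros of $\hat\eta$ in the range of the uncensored data.
\item[(P)] \emph{A panel of biomarkers.} Here $x$ is a vector and there is no LLOD, as in Qin and Zhang (2010). The rule $g_0=I(\eta_0>0)$ maximizes $H$ over all rules, and $\hat g=I(\hat\eta>0)$.
\end{itemize}
In both settings $J_0=H[g_0]$ and $\hat J=\hat H[\hat g]$. Statements about $c$ refer to (S). A statistic may be given any value on the event that it is undefined.

\subsection{Finite-Sample Properties}

Let $\nu=\phi'(\eta_0)F$, $A=\nu[UU^T]$ and $\tau^2(x)=U(x)^TA^{-1}U(x)-1$. With a dot denoting differentiation in $x$, define $s_c=\tau(c_0)/|\dot\eta_0(c_0)|$ and
\[
s_J^2=\lambda F_0[g_0](1-F_0[g_0])+(1-\lambda)F_1[g_0](1-F_1[g_0])-\min_\zeta\nu[(g_0-\zeta^TU)^2].
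\]
In (S), $ns_c^2/N$ and $ns_J^2/N$ are the variances $\sigma_c^2$ and $\sigma_J^2$ of YLW. Substituting the MELEs gives $\hat\nu=\phi'(\hat\eta)\F$, $\hat A$, $\hat\tau$, $\hat s_c$ and $\hat s_J$. Put
\[
T_c=\frac{\sqrt N(\hat c-c_0)}{\hat s_c},\qquad
T_J=\frac{\sqrt N(\hat J-J_0)}{\hat s_J},\qquad
\eps=\frac{d}{\sqrt N\,J_0},
\]
and let $\K(T)=\sup_t|P(T\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function.

The conditions in the Appendix involve a single constant $K$. Throughout, $C$ and $\kappa$ denote large and small positive constants that depend only on $K$. In particular, they do not depend on $n_0$, $n_1$, $d$ or $J_0$.

\begin{theorem}
Under Conditions C1--C4, for all $n_0$ and $n_1$,

\no(a) $\K(T_c)\le C\eps$ in setting (S);

\no(b) $\K(T_J)\le C\eps$ in settings (S) and (P).
\end{theorem}

For fixed distributions and fixed $n_1/n_0$, Theorem 1 gives the normal limits of YLW with error $O(n^{-1/2})$, provided that $\dot q$ is Lipschitz near $c_0$; see Section 3.1. Their expansion of $\hat J$ has remainder $O_p(n^{-3/4}\log^{1/2}n)$. Ours has remainder $O_p(n^{-1})$, because we use the fact that the jumps of $\hat F_0-\hat F_1$ shrink to zero near the cutoff point. More generally, both limits hold along every sequence of models satisfying C1--C4 with $NJ_0^2/d^2\to\infty$. The next theorem shows that the bound is attained.

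\begin{theorem}
There is $\kappa>0$ such that the following hold whenever $J_0\le\kappa$ and $\eps\le\kappa$.

\no(a) In every model of setting (S) satisfying C1--C5, $P(T_J\le0)\le\frac12-\kappa\eps$.

\no(b) If in addition $q(x)=x$ and there is a LLOD, then $P(T_c\le1)\le\Phi(1)-\kappa\eps$.

\no(c) In setting (P) with $q(x)=x$, $F_0={\rm N}(0,I_p)$, $F_1={\rm N}(\beta_0,I_p)$ and $p\ge2$, we have $P(T_J\le0)\le\frac12-\kappa\eps$. Here $\kappa$ is an absolute constant.
\end{theorem}

In these cases the Kolmogorov distance has exact order $\eps$. Within the stated range, asymptotic normality therefore holds if and only if $\eps\to0$.

\subsection{The Effect of a LLOD}

For a weak biomarker with a scalar basis and no LLOD, $\tau(c_0)$ tends to zero with $J_0$, so C4 does not hold uniformly. This common case behaves better than those of Theorem 2.

\begin{theorem}
Assume \eqref{drm} and C6, with $0<\beta_0\le\kappa$. Then $\kappa\beta_0\le J_0\le C\beta_0$, and the following hold.

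\no(a) Without a LLOD, $s_c\le C$ and $\K(T_c)+\K(T_J)\le C/\sqrt N$.

\no(b) Let $q(x)=x$, and let $r$ be a LLOD with $F_0(r),F_1(r),c_0-r\ge1/K$. There is a second pair of distributions, satisfying \eqref{drm} with the same $\beta_0$ and C6 with constant $C$, such that under one of the two pairs any given estimator of $c$ has error at least $\kappa\min\{1,1/(\sqrt NJ_0)\}$ with probability at least $1/4$.
\end{theorem}

Without a LLOD, the cutoff point can thus be estimated at rate $N^{-1/2}$ even when the data cannot distinguish $F_1$ from $F_0$. The reason is that $q(c_0)$ is then close to the mean of $q$. A LLOD hides part of that mean. By Theorem 1 and the bound $s_c\le C/J_0$, the MELE attains the rate in part (b) when C1--C4 hold and $NJ_0^2\to\infty$.

\subsection{Confidence Intervals on $J$ and $c$ under the DRM}

By Theorem 1, the one-sided and two-sided Wald intervals have coverage error at most $C\eps$. Theorem 2 shows that one-sided intervals can have error of this order. For $c$, the EL ratio removes the dependence on $J_0$. Let $R(x)$ be twice the decrease in the maximum of \eqref{el} caused by the additional constraint $\vt^TU(x)=0$.

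\begin{theorem}
In setting (S), assume only C1 and $\tau(c_0)\ge1/K$. Then
\[
\sup_t\big|P\{R(c_0)\le t\}-P(\chi^2_1\le t)\big|\le Cd/\sqrt N .
\]
If C2 also holds and $\eps\to0$, then $R(\hat c+t\hat s_c/\sqrt N)\to t^2$ in probability, uniformly for bounded $t$.
\end{theorem}

With a LLOD, the condition on $\tau$ follows from C1. The set $\{x\ge r:R(x)\le\chi^2_{1,1-a}\}$ then has coverage $1-a+O(d/\sqrt N)$ for every $J_0>0$. When $\eps\to0$, its component containing $\hat c$ agrees with the Wald interval to first order. For a very weak biomarker the set can be wide or disconnected. This behaviour is familiar from ratios of means and weakly identified models (Fieller, 1954; Dufour, 1997), and our proof compares $R$ with a Fieller statistic.

\section{EXAMPLES}

\subsection{Fixed distributions}

Assume the conditions of YLW, with $\dot q$ Lipschitz near $c_0$. A LLOD that censors no probability is treated as absent. Their exponential moment and rank conditions give C1, since for fixed $\lambda$ the weights $w_k$ in C1 are bounded and $w_0F_0=w_1F_1$. Their conditions on the maximum of $F_0-F_1$ give a positive continuous density near $c_0$ and $\dot\eta_0(c_0)>0$, and hence C2 and C3.

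For C4, the Cauchy--Schwarz inequality and \eqref{mass} below give $\tau^2(c_0)\ge1/\nu[1]-1>0$. If $s_J=0$, the variable $L_J$ in \eqref{lin} is degenerate, so $g_0-w_kh_1=F_k[g_0]$ almost surely for $k=0,1$. Then $e^{\eta_0}=(g_0-F_0[g_0])/(g_0-F_1[g_0])$ takes only two values, which is impossible. Thus C1--C4 hold for some $K$.

The Lipschitz condition is used only in \eqref{slope}. If $\dot q$ is merely continuous, the error there is $o_p(1)$, and the normal limits still follow.

\subsection{A weak biomarker with a LLOD}

Let $q(x)=x$. Suppose that $|x|$ has an exponential moment under $F_0$, and that $F_0$ has a continuous density which is positive at its mean $\mu$. Take $r<\mu$ with $F_0(r)>0$. As $\beta_0\downarrow0$, we have $\|\vt_0\|=O(\beta_0)$, $c_0\to\mu$, and
\[
\{F_0(x)-F_1(x)\}/\beta_0\to\int_x^\infty(t-\mu)\,dF_0(t)
\]
uniformly in $x$. The limit is unimodal with a strict maximum at $\mu$. Since $e^{-|\eta_0|}\le w_k\le e^{|\eta_0|}$, Conditions C1--C3 and C5 hold with one $K$ for all small $\beta_0$ and all $n_0,n_1$. Lemma 4 and the comment following the conditions give C4.

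The gamma family in the simulations of YLW is of this type, and their results are consistent with Theorem 3. For $n_0=n_1=200$ and $J=0.2$, they report mean squared errors ($\times100$) for $\hat c$ of 2.78, 10.84 and 25.61 when 0\%, 15\% and 30\% of $F_0$ is censored. For $J=0.8$ the values are 17.53, 17.60 and 17.71.

\subsection{A normal panel}

In the model of Theorem 2(c), rotate coordinates so that $\beta_0=(b,0,\ldots,0)^T$ with $b>0$, and write $x=(z,y)$ with $y\in\mathbb R^{p-1}$. Then $\eta_0=b(z-b/2)$ and $J_0=2\Phi(b/2)-1$, which has order $b$ for small $b$. Under $F_0$, $F_1$ and $\nu$, the vector $y$ is standard normal given $z$. The set $\{|\eta_0|\le tJ_0\}$ confines $z$ to an interval of length at most $Ct$. Together with $e^{-|\eta_0|}\le w_k\le e^{|\eta_0|}$ and Lemma 4, these facts give C1--C4 with an absolute $K$, for small $b$ and all $p,n_0,n_1$.

\section{Concluding Remarks}

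The accuracy of Wald inference for the Youden index under a DRM is governed by $NJ^2/p^2$. A monotone scalar basis without a LLOD is an exception, where $N$ alone matters. For the cutoff point, the EL ratio stays calibrated in the presence of a LLOD however weak the biomarker is.

Some questions remain. We have not shown that the dependence on $p$ is sharp for $T_c$ or $R$, and our constants are not explicit. We do not give a calibrated interval for $J$ when $NJ^2$ is bounded, except in the case of Theorem 3(a). Finally, C1 keeps a nonzero censored fraction bounded away from zero, so the transition between the two parts of Theorem 3 is not covered.

\section*{Appendix: Regularity Conditions and Proofs}

\subsection*{A.1 \ Regularity conditions}

Fix $K\ge2$. Let $w_0=a_1(\eta_0)$ and $w_1=a_0(\eta_0)$, so that $\nu=w_0F_0=w_1F_1$. Below, $v$ ranges over unit vectors and $f_0$ is the density of $F_0$.

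\smallskip
\no{\bf C1}. Model \eqref{drm} holds, $J_0>0$, $v^TAv\ge1/K$, and $F_k[(w_k+w_k^8)e^{|v^TU|/K}]\le K$ for $k=0,1$. In (S), also $c_0>r$, $\eta_0(c_0)=0$ and $\|U(c_0)\|\le K$.

\no{\bf C2}. In (P), let $\N$ be the whole sample space. In (S), there is an interval $\N=[c_0-l,c_0+l]\subset(r,\infty)$ with $l\ge1/K$, on which $U$ is continuously differentiable and
\[
\|U\|,\|\dot U\|\le K,\qquad \dot\eta_0\ge J_0/K,\qquad |\dot\eta_0(x)-\dot\eta_0(c_0)|\le KJ_0|x-c_0|.
\]
Moreover, $F_0(x)-F_1(x)\le(1-1/K)J_0$ when $|x-c_0|\ge l$.

\no{\bf C3}. For all $t>0$, $\nu[e^{|v^TU|/K}I_\N\,I(|\eta_0|\le tJ_0)]\le Kt$.

\no{\bf C4}. $s_J\ge1/K$ and, in (S), $\tau(c_0)\ge1/K$.

\no{\bf C5}. $d\le K$, $\|\vt_0\|\le KJ_0$, and $f_0\ge1/K$ on $\N$.

\no{\bf C6}. In (S), $p=1$, $q$ is strictly increasing, $F_0$ is continuous, $F_0[e^{|q|/K}]\le K$ and $\Var_{F_0}(q)\ge1/K$. Within distance $1/K$ of $c_0$, we have $\dot q\ge1/K$, $|\ddot q|\le K$ and $f_0\le K$.
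\smallskip

Conditions C1 and C2 are quantitative forms of those of YLW, scaled so that $J_0$ may be small. Condition C3 is a margin condition in the sense of Mammen and Tsybakov (1999). In (S) it follows from C2 if $\nu$ has a bounded density on $\N$. With a LLOD, the Cauchy--Schwarz inequality gives $1+\tau^2(c_0)\ge1/\nu(x\ge r)$. Since $\nu[1]\le1$ and C1 implies $\nu(x<r)\ge1/K$, the bound on $\tau$ in C4 is then automatic.

\subsection*{A.2 \ Some preparations}

Constants in $O(\cdot)$ are nonrandom and depend only on $K$. Put $\varrho=\sqrt{d/N}$ and $\eps_0=d/\sqrt N$, so that $N^{-1/2}\le\varrho\le\eps_0=\eps J_0$. When C2 is not assumed, take $\N=\emptyset$. Direct calculation gives
\begin{equation}\label{phi}
a_0=1-\lambda\phi,\quad a_1=1+(1-\lambda)\phi,\quad |\phi''|\le\phi',\quad
e^{-|s|}\le\frac{\phi'(t+s)}{\phi'(t)}\le e^{|s|}.
\end{equation}
Because $F[\phi(\eta_0)]=\F[\phi(\hat\eta)]=0$, it follows that
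\begin{equation}\label{mass}
1-\nu[1]=\lambda(1-\lambda)F[\phi^2(\eta_0)],\qquad 1-\hat\nu[1]=\lambda(1-\lambda)\F[\phi^2(\hat\eta)].
\end{equation}
Define the centred variables
\[
D[h]=\F_1[w_1h]-\F_0[w_0h]=(\F_1-\F_0)[h]-\F[\phi(\eta_0)h].
\]
Let $\bar g=\lambda F_0[g_0]+(1-\lambda)F_1[g_0]$. Using $\lambda w_0+(1-\lambda)w_1=1$, we find
\begin{equation}\label{cov}
\begin{split}
N\Cov(D[h],D[f])&=\nu[hf]-\nu[h]\nu[f],\\
N\Cov\{(\F_1-\F_0)[g_0],D[f]\}&=\nu[g_0f]-\bar g\,\nu[f].
\end{split}
\end{equation}
Let $h_1=g_0-\nu[g_0U]^TA^{-1}U$. Let $h_2=U(c_0)^TA^{-1}U$ in (S), and $h_2=0$ in (P). The coefficients of $U$ in $h_1$ and $h_2$ have norm at most $C$, and $\nu[h_1U]=0$. Set
\begin{equation}\label{lin}
L_J=(\F_1-\F_0)[g_0]-J_0-D[h_1],\qquad L_c=-D[h_2].
\end{equation}
By \eqref{cov}, $N\Var(L_J)=s_J^2$ and $N\Var(L_c)=\tau^2(c_0)$. Write $W_J$ and $W_c$ for $L_J$ and $L_c$ divided by their standard deviations.

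Define the envelope
\[
G=(1+|h_1|+|h_2|)\exp\{\|U\|/(100K\sqrt d)\}.
\]
Suppose a measure $\mu$ satisfies $\mu[e^{|v^TU|/K}]\le K$ for all unit $v$. Jensen's inequality over the coordinates gives $\mu[(\|U\|/\sqrt d)^j]\le K^{j+1}j!$ for $j\ge2$. Summing the exponential series and applying the Cauchy--Schwarz inequality yields $\mu[G^{16}]\le C$.

This applies to $(w_k+w_k^8)F_k$ and, under C3, to $t^{-1}I_\N I(|\eta_0|\le tJ_0)\nu$. Let $V$ be $|v^TU|$ or $\|U\|/\sqrt d$. Splitting according to $2^j\le1+V<2^{j+1}$, and using $1+V\le4^{-j}(1+V)^3$ on that set, we obtain under C3
\begin{equation}\label{margin}
\nu[G^2(1+V)I_\N I(|\eta_0|\le tJ_0V)]\le C\sum_{j\ge0}4^{-j}2^{j+1}t\le Ct .
\end{equation}

One random variable will control all remainders. Put $\nu_n=\phi'(\eta_0)\F$, $\tilde\nu=\nu_n-\nu$, and
\[
\psi_\delta=I_\N\{(1-2g_0)\delta^TU-|\eta_0|\}_+ .
\]
Let $Z$ be $1$ plus $\sqrt N$ times the sum of the following terms, where $\|\cdot\|_F$ is the Frobenius norm:
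\begin{itemize}
\item[(i)] $|L_J|$, $|L_c|$, $|(\F-F)[g_0]|$, $|\tilde\nu[h_1^2]|$, $\|D[U]\|/\sqrt d$, and $\|\tilde\nu[h_jU]\|/\sqrt d$ for $j=1,2$;
\item[(ii)] $\|\tilde\nu[UU^T]\|_F/d$ and $\|\tilde\nu[GUU^T]\|_F/d$;
\item[(iii)] $\sup_t|\tilde\nu[G^2I_\N I(|\eta_0|\le t\|U\|)]|$ and, in (S), $\sup_{t\ge r}|(\F-F)[\phi(\eta_0)I(x>t)]|$;
\item[(iv)] $N^{-1/2}\sup_\delta|\tilde\nu[G^{j}\psi_\delta]|/(\varrho^2+\|\delta\|^2)$ for $j=\pm1$.
\end{itemize}
For $b>0$, let $\E(b)=\{bZ^4\le\kappa_*\}$. The constant $\kappa_*$ depends only on $K$ and is taken small enough for the arguments below.

The first lemma follows the approach of Pinelis and Molzon (2016), who apply the method of Chen and Shao (2007) to an upper bound for the remainder.

\begin{lemma}
Assume C1. Then $EZ^8\le C$, and hence $P\{\E(b)^c\}\le Cb^2$. Let $W=\sqrt N\sum_k(\F_k-F_k)[u_k]$ have variance one, with $F_k[|u_k|^3]\le C$. Then
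\begin{equation}\label{sandwich}
\K(W\pm bZ^4)\le C(b+N^{-1/2})\qquad\text{for all }b\ge0 .
\end{equation}
Consequently, $\K(T)\le C(b+N^{-1/2})$ whenever $T=W+O(bZ^4)$ on $\E(b)$.
\end{lemma}

\begin{proof}
Each term in (i)--(iv) is a supremum of $|\sum_k(\F_k-F_k)[u_k]|$ over a class of pairs $(u_0,u_1)$ with $|u_k|\le C(1+w_kG^2)$. This follows from \eqref{phi}, from $\lambda w_0,(1-\lambda)w_1\le1$ and, for (iv), from $\psi_\delta\le\|\delta\|\|U\|$ and $\varrho^2+\|\delta\|^2\ge2\varrho\|\delta\|$. This envelope has a bounded eighth moment.

Each term has mean at most $C/\sqrt N$. For (i) and (ii) this is a variance calculation. The classes in (iii) are a fixed function times indicators of nested sets, so Theorem 2.14.1 of van der Vaart and Wellner (1996) applies. For (iv), $\psi_\delta$ is a 1-Lipschitz function of $\delta^TU$ that vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
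\[
E\sup_{\|\delta\|\le t}|\tilde\nu[G^{\pm1}\psi_\delta]|\le Ct\varrho .
\]
Summing over the shells with radii $t=2^j\varrho$, $j\ge0$, bounds the mean of the supremum in (iv) by $C\sum_j2^{-j}$. Finally, the $L^8$ norm of the supremum of a normalized empirical process is at most a constant times the sum of its mean and the $L^8$ norm of its envelope (van der Vaart and Wellner, 1996, Theorem 2.14.5). Thus $EZ^8\le C$.

Write $W=\sum_i\xi_i$, where $\xi_i$ is the centred contribution of $x_i$. Theorem 2.1 of Chen and Shao (2007) gives
\[
\K(W+\Delta)\le6.1\sum_iE|\xi_i|^3+E|W\Delta|+\sum_iE|\xi_i(\Delta-\Delta_i)|
\]
for any statistic $\Delta$ and any $\Delta_i$ depending only on the observations other than $x_i$. Take $\Delta=\pm bZ^4$ and $\Delta_i=\pm bZ_i^4$, where $Z_i$ is $Z$ with the centred contribution of $x_i$ deleted. The first two terms are at most $C/\sqrt N$ and $Cb$.

If $x_i$ is in sample $k$, then $|Z-Z_i|\le B_i=C\sqrt Nn_k^{-1}(1+w_kG^2)(x_i)$, and $\sum_i\|B_i\|_8^2\le C(N/n_0+N/n_1)=C$. By the H\"older and Cauchy--Schwarz inequalities, the third term is at most
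\[
4b\sum_i\|\xi_i\|_2\|B_i\|_8\|Z+B_i\|_8^3\le Cb.
\]
This proves \eqref{sandwich}. The last assertion follows because $T$ lies between $W-CbZ^4$ and $W+CbZ^4$ outside an event of probability at most $\min(1,Cb^2)$.
\end{proof}

\begin{lemma}
Assume C1, and let $\hat\delta=\hat\vt-\vt_0$. The following hold on $\E(\eps_0)$.

\no(a) $\|\nu_n[GUU^T]\|\le C$. For any fixed $C_1=C_1(K)$ and all $\|\delta\|\le C_1Z\varrho$,
\begin{gather}
(1+|h_1|+|h_2|)e^{|\delta^TU|}\le G,\qquad e^{|\delta^TU|}-1\le C\eps_0ZG,\label{env}\\
\|\F[\phi'(\eta_0+\delta^TU)UU^T]-A\|\le C\eps_0Z.\label{hess}
\end{gather}

\no(b) The maximizer $\hat\vt$ exists and is unique, $\|\hat\delta\|\le CZ\varrho$, and $\|A\hat\delta-D[U]\|\le C\eps_0Z^2\varrho$.

\no(c) $\hat H[g_0]-J_0=L_J+O(Z^2\varrho^2)$ and, in (S), $-\hat\eta(c_0)=L_c+O(Z^2\varrho^2)$.
\end{lemma}

\begin{proof}
The first bound follows from (ii) and $\nu[G(v^TU)^2]\le C$. Since $\sqrt d\|\delta\|\le C_1\eps_0Z$ is small, \eqref{env} follows from $|\delta^TU|\le\|\delta\|\|U\|$ and from $e^{st}-1\le s(e^t-1)$ for $0\le s\le1$. Then \eqref{hess} follows from \eqref{phi}, \eqref{env} and (ii).

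By \eqref{score}, the concave function $\ell_n/N$ has gradient $D[U]$ at $\vt_0$, of norm at most $Z\varrho$. By \eqref{hess}, its negative Hessian has eigenvalues at least $1/(2K)$ on the ball of radius $4KZ\varrho$ about $\vt_0$. The radial derivative is therefore negative on the boundary, and the unique maximizer lies inside. Integrating the Hessian from $\vt_0$ to $\hat\vt$ completes (b).

Let $M[h]=\F[\{\phi(\hat\eta)-\phi(\eta_0)\}h]$. Taylor's theorem, \eqref{phi} and \eqref{env} give
\[
|M[h_j]-\nu_n[h_jU]^T\hat\delta|\le\nu_n[G(\hat\delta^TU)^2]\le CZ^2\varrho^2 .
\]
Using (i), we get $M[h_1]=O(Z^2\varrho^2)$ and $M[h_2]=\hat\eta(c_0)+O(Z^2\varrho^2)$. The score equation says that $M[f]=D[f]$ for every linear function $f$ of $U$. Taking $f=h_2$ gives the expansion of $\hat\eta(c_0)$. Taking $f=g_0-h_1$ in the identity $\hat H[g_0]=(\F_1-\F_0)[g_0]-D[g_0]+M[g_0]$ gives the other expansion.
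\end{proof}

\begin{lemma}
The following hold on $\E(\eps)$.

\no(a) Under C1--C2 in (S), $\hat c$ is the only zero of $\hat\eta$ in $\N$, $|\hat c-c_0|\le C\eps Z$, and
\begin{equation}\label{slope}
\dot{\hat\eta}(x)/\dot\eta_0(c_0)=1+O(\eps Z)\qquad\text{for }|x-c_0|\le C\eps Z.
\end{equation}

\no(b) Under C1--C3,
\begin{gather}
\nu[G^{-1}\psi_{\hat\delta}]-CZ^3\varrho^2\le\hat J-\hat H[g_0]\le CZ^3\varrho^2/J_0,\label{kink}\\
\F[|\hat g-g_0|]+\nu_n[G^2|\hat g-g_0|]\le C\eps Z.\label{disagree}
\end{gather}
\end{lemma}

\begin{proof}
On $\N$, both $\hat\eta-\eta_0$ and its derivative are $O(Z\varrho)=O(\eps ZJ_0)$. By C2, $\hat\eta$ is strictly increasing there, \eqref{slope} holds, and $\hat\eta$ has a zero $c^*=c_0+O(\eps Z)$.

Write $H(t)=H[I(x>t)]$, and similarly $\hat H(t)$. By (iii) and Lemma 2,
\[
\sup_{t\ge r}|\hat H(t)-H(t)|\le Z/\sqrt N+\nu_n[G|\hat\delta^TU|]\le CZ\varrho\le J_0/(3K).
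\]
The point $c^*$ maximizes $\hat H$ on $\N$, so $\hat H(c^*)\ge\hat H(c_0)>\hat H(t)$ whenever $|t-c_0|\ge l$. Since $\hat H$ changes only at observations, $\N$ contains an observation at or below $c^*$ and another above it. Hence $c^*$ lies in the range of the data and has a larger value of $\hat H$ than every other zero. Thus $\hat c=c^*$.

In both settings we now have $\hat g=g_0$ outside $\N$, while $\hat g=I(\hat\eta>0)$ and $g_0=I(\eta_0>0)$ on $\N$. Therefore $\hat\eta(\hat g-g_0)=\psi_{\hat\delta}$. Where $\hat g\ne g_0$, zero lies between $\eta_0$ and $\hat\eta$. As $\phi(0)=0$, the mean value theorem, \eqref{phi} and \eqref{env} give
\[
\nu_n[G^{-1}\psi_{\hat\delta}]\le\F[\phi(\hat\eta)(\hat g-g_0)]=\hat J-\hat H[g_0]\le\nu_n[G\psi_{\hat\delta}].
\]
By (iv), replacing $\nu_n$ with $\nu$ costs at most $CZ^3\varrho^2$. By \eqref{margin}, $\nu[G\psi_\delta]\le C\|\delta\|^2/J_0$. This proves \eqref{kink}.

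Where $\hat g\neq g_0$, we also have $|\eta_0|\le|\hat\delta^TU|\le\|\hat\delta\|\|U\|$, and so $G\phi'(\eta_0)\ge1$. Now \eqref{disagree} follows from (iii) and from \eqref{margin} with $V=\|U\|/\sqrt d$ and $t=\sqrt d\|\hat\delta\|/J_0\le C\eps Z$.
\end{proof}

\begin{lemma}
Assume C1, $\|\vt_0\|\le KJ_0$ and $J_0\le\kappa$. Then $\nu[g\eta_0]=H[g]+O(J_0^2)$ for every rule $g$, and $s_J\ge\kappa$. If also $\tau(c_0)\ge1/K$ in (S), then $|\Cov(W_J,W_c)|\le1-\kappa$.
\end{lemma}

\begin{proof}
The first claim follows from C1 and $|\phi(t)-t\phi'(t)|\le t^2e^{|t|}\phi'(t)$. Let $S=\sqrt ND[\eta_0]/J_0$. Since $H[1]=0$ and $\nu[h_1\eta_0]=\nu[h_2\eta_0]=0$, formula \eqref{cov} gives
\[
\Var(S)\le C,\qquad \Cov(S,\sqrt NL_J)=1+O(J_0),\qquad \Cov(S,\sqrt NL_c)=O(J_0).
\]
The Cauchy--Schwarz inequality yields $s_J\ge\kappa$. As $s_J\le1/2$, it also yields $\Var(W_J\pm W_c)\ge\kappa$.
\end{proof}

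\subsection*{A.3 \ Proof of Theorem 1}

We work on $\E(\eps)$. For Part (a), the mean value theorem gives $\hat c-c_0=-\hat\eta(c_0)/\dot{\hat\eta}(\bar c)$ for some $\bar c$ between $c_0$ and $\hat c$. By \eqref{hess} and Lemma 3(a), $\hat\tau^2(\hat c)=\tau^2(c_0)+O(\eps Z)$. Combining these facts with \eqref{slope}, Lemma 2(c) and $|W_c|\le CZ$, we obtain
\[
T_c=\{1+O(\eps Z)\}\{W_c+O(\eps_0Z^2)\}=W_c+O(\eps Z^2).
\]
Lemma 1 proves Part (a).

For Part (b), Lemma 2(c) and \eqref{kink} give
\begin{equation}\label{Jexp}
\sqrt N(\hat J-J_0)=s_JW_J+O(\eps Z^3).
\end{equation}
It remains to show that $\hat s_J^2=s_J^2+O(\eps Z)$. By \eqref{phi}, $\hat F_0[\hat g]=\F[\hat g]-\lambda\hat J$ and $\hat F_1[\hat g]=\F[\hat g]+(1-\lambda)\hat J$. Hence (i), \eqref{disagree} and \eqref{Jexp} give $\hat F_k[\hat g]=F_k[g_0]+O(\eps Z)$.

The minimum in $s_J^2$ equals $\nu[h_1^2]$. With $h=h_1+\hat g-g_0$, the minimum in $\hat s_J^2$ equals
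\[
\hat\nu[h^2]-\hat\nu[hU]^T\hat A^{-1}\hat\nu[hU].
\]
By \eqref{env}, $\hat\nu\le G\nu_n$ and $|\hat\nu-\nu_n|\le C\eps_0ZG\nu_n$. Lemma 2(a) and $\mathbf e^TU=1$ give $\nu_n[Gh_1^2]\le C$. Since $|h^2-h_1^2|\le2G|\hat g-g_0|$,
\[
|\hat\nu[h^2]-\nu[h_1^2]|\le2\nu_n[G^2|\hat g-g_0|]+C\eps_0Z+|\tilde\nu[h_1^2]|\le C\eps Z.
\]
By the Cauchy--Schwarz inequality and $\nu[h_1U]=0$,
\[
\|\hat\nu[hU]\|\le\big(\|\hat A\|\,\hat\nu[|\hat g-g_0|]\big)^{1/2}+C\eps_0Z+\|\tilde\nu[h_1U]\|\le C(\eps Z)^{1/2}.
\]
This proves the claim about $\hat s_J^2$. Thus $T_J=W_J+O(\eps Z^3)$, and Lemma 1 proves Part (b). \qed

\subsection*{A.4 \ Proof of Theorem 2}

We treat Parts (a) and (c) together. We shall find a variable $Y\in\{0,1\}$ and a constant $\kappa_1>0$ such that, on $\E(\eps)$ apart from an event of probability $O(1/N)$,
\begin{equation}\label{gain}
\sqrt N\,\nu[G^{-1}\psi_{\hat\delta}]\ge\kappa_1\eps Y,
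\end{equation}
and such that
\begin{equation}\label{strip}
P(-\kappa_1\eps<W_J\le0,\ Y=1)\ge\kappa\eps-C/\sqrt N .
\end{equation}
Given \eqref{gain}, Lemma 2(c), \eqref{kink} and $s_J\le1$ show that, with probability at least $1-C\eps^2$,
\[
\sqrt N(\hat J-J_0)/s_J\ge W_J+\kappa_1\eps Y-C\eps_0Z^4 .
\]
By \eqref{sandwich}, $P(W_J-C\eps_0Z^4\le t<W_J)\le C\eps_0$ for every $t$. Using this at $t=0$ and $t=-\kappa_1\eps$, and then \eqref{strip}, we get
\[
P(T_J\le0)\le P(W_J\le-\kappa_1\eps Y)+C(\eps_0+\eps^2)\le\tfrac12-\kappa\eps+C\eps(J_0+\eps).
\]
This is the required bound when $J_0$ and $\eps$ are small.

For Part (a), let $Y=I(W_c\ge1)$. By C2 and C5, $\dot\eta_0(c_0)$ has exact order $J_0$. When $Y=1$, Lemmas 2(c) and 3(a) therefore give $\hat c-c_0\ge\kappa/(\sqrt NJ_0)$. On $\N$, $G$ is bounded and the density of $\nu$ is bounded below, so
\[
\nu[G^{-1}\psi_{\hat\delta}]\ge\kappa\int_{c_0}^{\hat c}|\hat\eta(x)|\,dx\ge\kappa J_0(\hat c-c_0)^2\ge\frac{\kappa}{NJ_0}.
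\]
As $d\le K$, this is \eqref{gain}. For a sum of independent centred vectors in $\mathbb R^2$ with identity covariance, the error of the normal approximation over convex sets is at most a constant times the sum of the third absolute moments (Bentkus, 2005). By Lemma 4, this error is $O(N^{-1/2})$ for $(W_J,W_c)$, and the approximating density is bounded below on $[-1,0]\times[1,2]$. This gives \eqref{strip}.

For Part (c), use the notation of Section 3.3. The variable $W_J$ and the weights $w_k$ depend only on the first coordinates $z_i$. Conditioning on these shows that $\sqrt ND[y]=\omega\xi$, where $\xi\sim{\rm N}(0,I_{p-1})$ is independent of the $z_i$ and
\[
\omega^2=\lambda\F_0[w_0^2]+(1-\lambda)\F_1[w_1^2].
\]
This has mean $\nu[1]$, which is close to one for small $b$, and variance $O(1/N)$. So $\omega\ge1/2$ with probability $1-O(1/N)$. Let $Y$ indicate that $\|\xi\|^2$ exceeds its median. Independence and Lemma 1 give \eqref{strip}.

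The median is at least $\kappa d$, and $A$ is block diagonal with block $\nu[1]I_{p-1}$ for $y$. Write $\hat\delta^TU=\ell(z)+\hat\delta_y^Ty$. When $Y=1$ and $\omega\ge1/2$, Lemma 2(b) gives $\|\hat\delta_y\|\ge t$, where $t=\kappa_2\varrho$ for a constant $\kappa_2>0$.

Choose the side of $b/2$ on which $(1-2g_0)\ell(b/2)\ge0$, and consider the $z$ on that side within distance $t/(4b)\le C\eps$ of $b/2$. For such $z$, we have $|\eta_0|\le t/4$ and $|\ell(z)-\ell(b/2)|\le C\eps Z\varrho\le t/4$. Hence $\psi_{\hat\delta}\ge t/2$ whenever $(1-2g_0)\hat\delta_y^Ty\ge t$. These $y$ have standard normal measure at least $\Phi(-1)$. By Markov's inequality, $G\le C$ on a subset of measure at least $\Phi(-1)/2$. Integrating over $z$ gives $\nu[G^{-1}\psi_{\hat\delta}]\ge\kappa t^2/b\ge\kappa\varrho^2/J_0$, which is \eqref{gain}.

We turn to Part (b). Define the Fieller statistic $T_F=-\sqrt N\hat\eta(c_0)/\hat\tau(c_0)$. Under C1 and $\tau(c_0)\ge1/K$, Lemma 2 gives
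\begin{equation}\label{fieller}
T_F=W_c+O(\eps_0Z^2)\qquad\text{on }\E(\eps_0),
\end{equation}
so $\K(T_F)\le C\eps_0$. Since $q(x)=x$, we have $T_c=T_F\,\hat\tau(c_0)/\hat\tau(\hat c)$ on $\E(\eps)$.

For $x\ge r$, $\tau^2(x)$ is a quadratic with leading coefficient at least $\kappa$. It is smallest at $\bar x=\nu[xI(x\ge r)]/\nu(x\ge r)$. By Lemma 4 and \eqref{drm},
\begin{align*}
\beta_0(\bar x-c_0)\,\nu(x\ge r)&=F_0(x<r)-F_1(x<r)+O(J_0^2)\\
&\ge F_0(x<r)\{1-e^{-\beta_0(c_0-r)}\}-CJ_0^2 .
\end{align*}
Here $\beta_0$ has exact order $J_0$, $c_0-r\ge1/K$, and $F_0(x<r)\ge\kappa\nu(x<r)\ge\kappa$. Thus $\bar x-c_0\ge\kappa$. By \eqref{hess} and Lemma 3(a), the derivative of $\hat\tau^2$ is at most $-\kappa$ between $c_0$ and $\hat c$.

On $\E(\eps)$, the inequality $T_F\ge1/2$ implies $\hat c-c_0\ge\kappa\eps$, and therefore $T_c\ge T_F+\kappa\eps$. It follows that
\[
P(T_c>1)\ge P(T_F>1-\kappa\eps)-C\eps^2\ge1-\Phi(1)+\kappa\eps-C\eps(J_0+\eps),
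\]
which proves Part (b). \qed

\subsection*{A.5 \ Proof of Theorem 3}

We begin with the model without a LLOD. By C6,
\[
q(c_0)=\beta_0^{-1}\log F_0[e^{\beta_0q}]=F_0[q]+O(\beta_0).
\]
The estimators are unchanged if we use the basis $U=(1,y)^T$ with $y=q(x)-q(c_0)$. Then $\eta_0=\beta_0y$, and C1 holds with a constant depending only on $K$. Define
\[
\chi(\beta,y)=\int_0^y\phi'(\beta t)\,dt,
\]
so that $\beta\chi(\beta,y)=\phi(\beta y)$. Since $|\phi^{(j)}(t)|\le Ce^{|t|}$ for $1\le j\le3$, the function $\chi$ and its partial derivatives up to order two are bounded by $C(1+|y|)^3e^{|\beta y|}$, uniformly in $\lambda$. Below, $\chi$ and $\chi_\beta=\partial\chi/\partial\beta$ without arguments are evaluated at $(\beta_0,y)$.

We have $J_0/\beta_0=F[\chi_+]=F_0[y_+]+O(\beta_0)$. This lies between $\kappa$ and $C$, because $F_0[y]=O(\beta_0)$ and $F_0[|y|]\ge F_0[y^2]^{3/2}/F_0[y^4]^{1/2}$. This proves the first assertion, and Lemma 4 gives $s_J\ge\kappa$.

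Let $m_j=\nu[y^j]$. Since $F[\chi]=0$ and $\chi+\beta_0\chi_\beta=y\phi'(\eta_0)$, we have $m_1=\beta_0F[\chi_\beta]$. With \eqref{mass}, this gives
\begin{equation}\label{cancel}
\frac{\tau^2(c_0)}{\beta_0^2}=\frac{\lambda(1-\lambda)F[\chi^2]+F[\chi_\beta]^2/m_2}{m_0-m_1^2/m_2}=\frac14\Var_{F_0}(q)+O(\beta_0).
\end{equation}
The last step uses $\chi(0,y)=y$ and $\chi_\beta(0,y)=(1-2\lambda)y^2/2$. In particular, $s_c\le C$.

Enlarge $Z$ by adding $\sqrt N\sup_t|\F(t)-F(t)|$, and $\sqrt N|(\F-F)[f]|$ for $f=\chi,\chi^2,\chi_\beta$ and $e^{|y|/C_2}$, with $C_2$ large. Lemma 1 still holds with the same proof. Work on $\E(\eps_0)$, where now $\eps_0=2/\sqrt N$. Let $(\ell_1,\ell_2)^T=A^{-1}D[U]$. By Lemma 2(b), $\hat\beta-\beta_0=\ell_2+O(Z^2/N)$.

The equality $\hat\beta=0$ would force the two sample means of $q$ to agree, which has probability zero. We may therefore write $\hat\eta=\hat\beta(y-\hat\gamma)$, where
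\[
\F[\chi(\hat\beta,y-\hat\gamma)]=0 .
\]
The function $\gamma\mapsto\F[\chi(\hat\beta,y-\gamma)]$ is decreasing. It has slope at most $-\kappa$ on $[-1,1]$ by \eqref{phi} and \eqref{hess}, and its value at zero is $O(Z/\sqrt N)$. Hence $\hat\gamma=O(Z/\sqrt N)$. The equation also places $\hat\gamma$ in the range of the observed $y$, so $q(\hat c)=q(c_0)+\hat\gamma$. A Taylor expansion, with remainders dominated by $Ce^{|y|/C_2}$, gives
\[
\hat\gamma=\{\F[\chi]+F[\chi_\beta]\ell_2\}/m_0+O(Z^2/N).
\]

The leading term is a centred linear statistic whose summands have bounded third moments. Since $m_0\ell_1+m_1\ell_2=D[1]=-\beta_0\F[\chi]$, it equals $-\ell_1/\beta_0=L_c/\beta_0$. Its variance is therefore $N^{-1}$ times \eqref{cancel}.

The first equality in \eqref{cancel} also holds for $\hat\tau^2(\hat c)/\hat\beta^2$, with $(\F,\hat\beta,y-\hat\gamma)$ in place of $(F,\beta_0,y)$. Each average in that formula changes by $O(Z/\sqrt N)$, and its denominators are bounded below. Moreover, $\dot q(\hat c)(\hat c-c_0)=\hat\gamma\{1+O(|\hat\gamma|)\}$. Thus $T_c=W_c+O(Z^2/\sqrt N)$, and Lemma 1 bounds $\K(T_c)$.

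The rules $\hat g$ and $g_0$ differ only between $c_0$ and $\hat c$. This interval has $\F$-measure $O(Z/\sqrt N)$, and on it $G\le C$, $\phi'(\eta_0)\le C$ and $|\phi(\hat\eta)|\le C|\hat\gamma|$. Hence $\hat J-\hat H[g_0]=O(Z^2/N)$, and \eqref{disagree} holds with $\eps_0$ in place of $\eps$. The proof of Theorem 1(b) now applies with the same replacement. This proves Part (a).

For Part (b), suppose first that $n_1\le n_0$, so that $n_1\le2N$. Let $t=\kappa\min\{1,1/(\sqrt N\beta_0)\}$. Let $F_0^*$ be the law of $X-tI(X<r)$ for $X\sim F_0$, and let $F_1^*$ be proportional to $e^{\beta_0x}F_0^*$. Put
\[
M=1-F_1(r)(1-e^{-\beta_0t}).
\]
The new cutoff point is $c^*=c_0+\beta_0^{-1}\log M$, so $\kappa t\le c_0-c^*\le t$. For small $\kappa$, the new pair satisfies C6 with constant $C$.

The law of a recorded healthy observation is unchanged. The likelihood ratio for a recorded diseased observation is $e^{-\beta_0t}/M$ below $r$ and $1/M$ above it, and both are $1+O(\beta_0t)$. The Kullback--Leibler divergence between the two laws of the data is thus at most $Cn_1\beta_0^2t^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $\kappa$. No estimate is closer than $|c^*-c_0|/2$ to both cutoff points, so the two error probabilities sum to at least $1/2$.

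If $n_0<n_1$, shift $F_1$ instead and tilt by $e^{-\beta_0x}$. The same argument applies with $M=1+F_0(r)(e^{\beta_0t}-1)$ and $c^*=c_0-\beta_0^{-1}\log M$. \qed

\subsection*{A.6 \ Proof of Theorem 4}

Work on $\E(\eps_0)$, and write $u=U(c_0)$ and $\hat\tau=\hat\tau(c_0)$. We shall show that
\begin{equation}\label{wilks}
R(c_0)=T_F^2\{1+O(\eps_0Z)\}.
\end{equation}
Both sides vanish if $T_F=0$, so assume otherwise.

Let $f=\lambda(1-\lambda)\phi$. By \eqref{phi}, $|f|\le1$ and $0<f'\le1/4$. For $\vt=\hat\vt+\delta$ and $|t|<1$, put $f_i=f\{\vt^TU(x_i)\}$ and
\[
\Lambda(\delta,t)=\frac2N\Big\{\ell_n(\hat\vt)-\ell_n(\vt)+\sum_i\log(1+tf_i)\Big\}.
\]
For weights feasible at $\vt$, the inequality of arithmetic and geometric means gives $\prod_in\pi_i(1+tf_i)\le1$. Hence twice the loss in \eqref{el} is at least $N\Lambda(\delta,t)$. If $\partial_t\Lambda(\delta,t)=0$, the weights $\pi_i=1/\{n(1+tf_i)\}$ are feasible and give equality.

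The function $\Lambda$ and its gradient vanish at the origin. With $\phi$ and $f$ evaluated at $\vt^TU$, its second derivatives are given by
\begin{gather*}
\tfrac12\partial^2_\delta\Lambda=\F\Big[\Big\{\phi'+\frac{t\phi''}{1+tf}-\frac{t^2\phi'f'}{(1+tf)^2}\Big\}UU^T\Big],\\
\tfrac12\partial_\delta\partial_t\Lambda=\F\Big[\frac{\phi'U}{(1+tf)^2}\Big],\qquad
\tfrac12\partial_t^2\Lambda=-\F\Big[\frac{f\phi}{(1+tf)^2}\Big].
\end{gather*}
By \eqref{mass}, $\F[f\phi]=1-\mathbf e^T\hat A\mathbf e$ at $\hat\vt$. The quadratic Taylor polynomial of $\Lambda$ is therefore
\[
\Lambda_2(\delta,t)=(\delta+t\mathbf e)^T\hat A(\delta+t\mathbf e)-t^2 .
\]

Let $b=C_3|T_F|/\sqrt N$ with $C_3$ large, and let $\mathcal B=\{\|\delta\|\le b,\,|t|\le b\}$. By \eqref{fieller}, $b\le CZ/\sqrt N$. From \eqref{hess}, $|\phi''|\le\phi'$ and $|(f\phi)'|\le2\phi'$, the Hessian of $\Lambda$ varies by $O(\eps_0Z)$ in operator norm on $\mathcal B$. Thus, on $\mathcal B$,
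\begin{equation}\label{quad}
|\Lambda-\Lambda_2|\le C\eps_0Zb^2,\qquad|\partial_t\Lambda-\partial_t\Lambda_2|\le C\eps_0Zb .
\end{equation}

The constraint defining $R(c_0)$ is $u^T\delta=-\hat\eta(c_0)$. Put
\[
t^*=-\hat\eta(c_0)/\hat\tau^2,\qquad \delta^*=t^*(\hat A^{-1}u-\mathbf e).
\]
Using $u^T\mathbf e=1$ and $u^T\hat A^{-1}u=1+\hat\tau^2$, we see that $\delta^*$ minimizes $\Lambda_2(\cdot,t^*)$ under the constraint, that $\Lambda_2(\delta^*,t^*)=T_F^2/N$, and that $\partial_t\Lambda_2(\delta^*,t^*)=0$. For $C_3$ large, $\|\delta^*\|$ and $|t^*|$ are at most $b/2$.

For the lower bound in \eqref{wilks}, take any $\delta$ satisfying the constraint. If $\|\delta\|>b$, convexity and \eqref{hess} give $\Lambda(\delta,0)\ge b^2/(2K)\ge T_F^2/N$. If $\|\delta\|\le b$, then \eqref{quad} gives $\Lambda(\delta,t^*)\ge T_F^2/N-C\eps_0Zb^2$.

For the upper bound we need a zero of $\partial_t\Lambda$. When $J_0$ is small, $\partial_t^2\Lambda$ is nearly zero, so we move $\delta$ and $t$ together. Consider the line
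\[
(\delta^*+sv,\ t^*-s),\qquad v=\mathbf e-\hat A^{-1}u/(1+\hat\tau^2).
\]
Since $u^Tv=0$, the constraint holds along this line, and on it $\partial_t\Lambda_2=2s\hat\tau^2/(1+\hat\tau^2)$. As $\hat\tau\ge\kappa$, \eqref{quad} and the intermediate value theorem give a zero of $\partial_t\Lambda$ with $|s|\le C\eps_0Zb$. At that point $\Lambda=T_F^2/N+O(\eps_0Zb^2)$. This proves \eqref{wilks}.

By \eqref{fieller} and \eqref{wilks}, ${\rm sign}(T_F)\sqrt{R(c_0)}=W_c+O(\eps_0Z^2)$ on $\E(\eps_0)$. Lemma 1 gives the chi-square bound.

Finally, the proof of \eqref{wilks} applies at any $x$ with $\|U(x)\|\le C$, $\hat\tau(x)\ge\kappa$ and $\sqrt N|\hat\eta(x)|\le CZ$. Under C2, take $x=\hat c+t\hat s_c/\sqrt N$ with $t$ in a bounded set, and let the constants depend on that set. On $\E(\eps)$, Lemma 3(a) verifies these requirements and gives $N\hat\eta^2(x)/\hat\tau^2(x)=t^2\{1+O(\eps Z)\}$. The second assertion follows. \qed

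\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, J. A. (1979). Multivariate logistic compounds. \emph{Biometrika}, 66, 17--26.
\item Bentkus, V. (2005). A Lyapunov-type bound in $R^d$. \emph{Theory Probab. Appl.}, 49, 311--323.
\item Cai, S. and Chen, J. (2018). Empirical likelihood inference for multiple censored samples. \emph{Canad. J. Statist.}, 46, 212--232.
\item Cai, S., Chen, J. and Zidek, J. V. (2017). Hypothesis testing in the presence of multiple samples under density ratio models. \emph{Statist. Sinica}, 27, 761--783.
\item Chang, Y., Liu, S., Tian, Q. and Li, P. (2026). Semiparametric receiver operating characteristic analysis in the presence of an imperfect reference standard via a Box-Cox density ratio model. arXiv:2609.09401.
\item Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13, 581--599.
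\item Das, D. and Das, P. (2020). On second order correctness of bootstrap in logistic regression. arXiv:2007.01615.
\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65, 1365--1387.
\item Fieller, E. C. (1954). Some problems in interval estimation. \emph{J. R. Statist. Soc. B}, 16, 175--185.
\item Fluss, R., Faraggi, D. and Reiser, B. (2005). Estimation of the Youden index and its associated cutoff point. \emph{Biom. J.}, 47, 458--472.
\item Hsieh, F. and Turnbull, B. W. (1996). Nonparametric methods for evaluating diagnostic tests. \emph{Statist. Sinica}, 6, 47--62.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
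\item Liu, S., Tian, Q., Wang, C. and Li, P. (2026). Semiparametric joint inference for sensitivity and specificity at the Youden-optimal cut-off. arXiv:2602.23045.
\item Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. \emph{Ann. Statist.}, 27, 1808--1829.
\item Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.}, 10, 1001--1063.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 356--366.
\item Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. \emph{Biometrika}, 84, 609--618.
\item Qin, J. and Zhang, B. (2010). Best combination of multiple diagnostic tests for screening purposes. \emph{Stat. Med.}, 29, 2905--2919.
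\item Shao, Q.-M. and Zhang, Z.-S. (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli}, 28, 1548--1576.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Youden, W. J. (1950). Index for rating diagnostic tests. \emph{Cancer}, 3, 32--35.
\item Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference of the Youden index and the optimal cut-off point under density ratio models. \emph{Canad. J. Statist.}, 49, 965--986. arXiv:2005.04362.
\item Yuan, M., Li, P. and Wu, C. (2022). Semiparametric empirical likelihood inference with estimating equations under density ratio models. \emph{Electron. J. Stat.}, 16. arXiv:2102.13232.
\item Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.
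\end{list}}

\end{document}
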